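# The Price of Robust Classification: An Optimal No-Free-Robustness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Prach and Lampert showed that learning a robust classifier in dimension $d$ can take about $2^d$ examples, even if a perfectly robust classifier exists and a fixed linear classifier is perfectly accurate. We determine how large this gap can be. Suppose the data lie in $[0,1]^d$, some classifier withstands Euclidean perturbations of size $\delta$, and the attacker has budget $\epsilon$. Then the worst-case number of examples is $\big(\Theta(1)\,d/(\delta^2-\epsilon^2)\big)^{(d-1)/2}$. This is superexponential in $d$, and at $\epsilon=\delta$ it is infinite already in the plane. We prove matching bounds for every $L_p$ norm. Behind them is a single packing quantity, which gives the sample complexity up to absolute constants for every norm. We compute it from the shape of the unit ball and find that, up to exponential factors, the Euclidean norm is the cheapest one to defend. For data in a Euclidean ball, we locate the exact budget at which the sample complexity passes from dimension-free to exponential.

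## 1. Introduction

Classifiers that resist small perturbations of their inputs appear to need far more training data than classifiers that are merely accurate. Prach and Lampert [1] gave this observation a precise form. Their *No Free Robustness* theorem exhibits problems on which a perfectly robust classifier exists and a linear classifier is perfectly accurate, yet no learner reaches 51% robust accuracy from $2^{d-7}$ examples. They also showed that if the data in $[0,1]^d$ admit an $L_\infty$ margin $\delta$, then $37\lceil1/\delta\rceil^d$ examples suffice against attacks of size $\delta/2$. For the Euclidean norm, their main interest, they remarked that as many as $c^dd^{d/2}$ examples might be needed.

These bounds are far apart. The lower bound also does not reflect the margin, the budget of the attacker or the norm. We prove matching bounds in all of these parameters, and summarize them as three insights.

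**Insight 1: The price of robustness can be much more than $2^d$, and we can say how much.** For every $L_p$ norm we find a family with the properties above that is, up to absolute constants, the hardest one possible. For Euclidean attacks, the factor $d^{d/2}$ is necessary. High dimension is only one source of hardness. The other is a small slack $\eta=1-\epsilon/\delta$ between budget and margin, which costs $\eta^{-(d-1)/\min(p,2)}$ for fixed finite $p$, and $\eta^{-(d-1)}$ for $p=\infty$.

**Insight 2: No norm escapes.** For any norm, the sample complexity is the number of confusable pairs of examples that fit into the domain. Up to a factor $C^d$, this is the volume of the domain divided by the volume of the smallest "ellipse" of the norm with focal distance $2\epsilon$ and major axis $2\delta$. It follows that every norm pays at least the Euclidean price $\eta^{-(d-1)/2}$.

**Insight 3: The price can set in abruptly.** For data in the Euclidean unit ball, the sample complexity is bounded independently of $d$ if $\epsilon^2<2\delta^2-1$. It is linear in $d$ at equality, and exponential in $d$ for every larger budget $\epsilon<\delta$.

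## 2. Background & notation

### 2.1 Margin and robust accuracy

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$, with closed unit ball $B$. Labels are $\pm1$ unless stated otherwise. The *robust accuracy* of a classifier $f$ on a distribution $\mathcal D$ is

$$\operatorname{RA}_r(f,\mathcal D)=\mathbb P_{(x,y)\sim\mathcal D}\big[f(\tilde x)=y\ \text{ for all }\tilde x\in x+rB\big].$$

We say that $\mathcal D$ has *margin* $\delta>0$ if some classifier has $\operatorname{RA}_\delta=1$. In a sample from such a distribution, examples with different labels are almost surely more than $2\delta$ apart, since otherwise their midpoint would need both labels. The attacker has budget $\epsilon\in[0,\delta]$, and $\eta=1-\epsilon/\delta$ is the *slack*.

A learner $\mathcal L$ maps a sample $S\sim\mathcal D^n$ to a classifier. It may be randomized, and it knows $\epsilon$, $\delta$ and the family that contains $\mathcal D$. We require only that its expected robust accuracy is defined.

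Let $X_+,X_-\subseteq\mathbb R^d$ be $\sigma$-compact sets. The *minimax robust error* is

$$\mathcal E_n(X_+,X_-)=\inf_{\mathcal L}\sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^n}\big[1-\operatorname{RA}_\epsilon(\mathcal L(S),\mathcal D)\big],$$

where $\mathcal D$ ranges over the distributions with margin $\delta$ under which $x\in X_y$ almost surely. If $X_+=X_-$, the learner knows only the domain. If the two sets are disjoint, it knows a perfectly accurate classifier in advance.

### 2.2 Twins

A *twin system* of size $m$ consists of pairs $(x_i^+,x_i^-)\in X_+\times X_-$, $i=1,\dots,m$, with

$$\|x_i^+-x_i^-\|\le2\epsilon\quad\text{for all }i,\qquad \|x_i^+-x_j^-\|>2\delta\quad\text{for all }i\ne j .$$

The *twin number* $T(X_+,X_-)$ is the supremum of these sizes. It is a two-radius version of the robust shattering dimension [2], for the class of all classifiers. For a domain $X$ we write

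$$T(X)=T(X,X),\qquad T_{\rm lin}(X)=\sup_g\,T\big(X\cap g^{-1}(+1),\,X\cap g^{-1}(-1)\big).$$

Here $g$ ranges over the linear classifiers $\operatorname{sign}(\langle a,x\rangle-b)$, $a\neq0$, with one fixed label on the separating hyperplane.

## 3. Robust classification needs more than $2^d$ examples

For the $L_p$ norm, the relevant length scale is

$$s=\begin{cases}\delta\,\eta^{1/p},&1\le p<2,\\[2pt] \delta\max\big\{\eta,\sqrt{\eta/(p-1)}\big\},&2\le p\le\infty.\end{cases}$$

In particular, $s=\delta-\epsilon$ for $p\in\{1,\infty\}$, and $s=\sqrt{\delta(\delta-\epsilon)}$ for $p=2$.

**Theorem 1 (Optimal No Free Robustness).** *Consider the $L_p$ norm, $1\le p\le\infty$, and let $0<\epsilon<\delta\le d^{1/p}$. Assume $\epsilon\le1/2$ if $p<2$, and $\epsilon\le d^{1/p}/4$ if $p\ge2$. Then $N=T_{\rm lin}([0,1]^d)$ satisfies*

$$\left(\frac{d^{1/p}}{220\,s}\right)^{d-1}\le N\le\left(\frac{12\,d^{1/p}}{s}\right)^{d-1},\tag{1}$$

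*and there is a finite family $\mathcal F$ of classification problems on $[0,1]^d$ with these properties:*

1. *Every $\mathcal D\in\mathcal F$ has margin $\delta$.*
2. *One linear classifier has 100% accuracy on all $\mathcal D\in\mathcal F$.*
3. *For every $n$ and every learner, the robust accuracy at radius $\epsilon$, averaged over $\mathcal D\in\mathcal F$ and $S\sim\mathcal D^n$, is at most $\frac12+\frac n{2N}$.*

*Conversely, for every family on $[0,1]^d$ with properties 1 and 2, some learner has expected robust accuracy at least $1-\frac N{n+1}$ at radius $\epsilon$ on each member.*

*If instead $\epsilon=\delta$, then families with properties 1–3 exist for every integer $N\geq1$.*

So with $N/50$ examples no learner exceeds 51% on our family, while $100N$ examples give 99% on every family of this kind.

*Proof.* Apart from the estimate of $N$, the argument works for any norm and any sets $X_+,X_-$. We will reuse it in that generality.

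**Defining $\mathcal F$.** Take a twin system of size $m$ and a probability vector $(\pi_1,\dots,\pi_m)$. For $\phi\in\{\pm1\}^m$, let $\mathcal D_\phi$ put mass $\pi_i$ on the example $(x_i^{\phi_i},\phi_i)$. Set $\mathcal F=\{\mathcal D_\phi:\phi\in\{\pm1\}^m\}$. For the theorem we take $m=N$, uniform weights, and a system that is labeled correctly by a linear classifier $g$.

**Proof of statement 1.** Each $\mathcal D_\phi$ uses only one point of each pair. Its positive and negative points are therefore more than $2\delta$ apart. The classifier that predicts $+1$ exactly on the $\delta$-balls around the positive points has $\operatorname{RA}_\delta=1$.

**Proof of statement 2.** The classifier $g$ is correct on both points of every pair.

**Proof of statement 3.** The attacker moves either point of pair $i$ to the midpoint $z_i=(x_i^++x_i^-)/2$, which costs at most $\epsilon$. Draw $\phi$ uniformly, and condition on the indices of the training examples and of the test example. If the test index $i$ is not among the training indices, then $\phi_i$ is independent of $S$. The prediction at $z_i$ is then wrong with probability $1/2$. Hence the average robust error is at least

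$$\frac12\sum_{i=1}^m\pi_i(1-\pi_i)^n.\tag{2}$$

For uniform weights this is $\frac12(1-\frac1m)^n\ge\frac12-\frac n{2m}$.

**Proof of the converse.** We show that

$$\mathcal E_n(X_+,X_-)\le \frac{T(X_+,X_-)}{n+1},\tag{3}$$

with an explicit learner. The converse follows by taking $X_y=[0,1]^d\cap g^{-1}(y)$, where $g$ is the classifier from property 2.

Given $S$, collect the points that could still be negative examples:

$$U(S)=\{x\in X_-:\ \|x-x_j\|>2\delta\ \text{ for every positive example }x_j\text{ of }S\}.$$

The learner predicts $-1$ on $U(S)+\epsilon B$, and $+1$ elsewhere. This set is $\sigma$-compact, hence measurable.

A negative test point lies in $U(S)$ almost surely, so it is classified robustly. If a positive test point $x$ is not classified robustly, then $x+\epsilon B$ meets $U(S)+\epsilon B$. In that case some point of $U(S)$ lies within $2\epsilon$ of $x$.

Now draw $n+1$ examples. Call $i$ *bad* if the classifier learned from the other $n$ examples does not classify example $i$ robustly. Almost surely, every bad $x_i$ is positive and has a partner $x_i'\in X_-$ such that

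- $\|x_i-x_i'\|\le2\epsilon$, and
- $\|x_j-x_i'\|>2\delta$ for every positive example $x_j$ with $j\ne i$.

The pairs $(x_i,x_i')$ with $i$ bad therefore form a twin system. So at most $T(X_+,X_-)$ indices are bad. By exchangeability, the expected robust error equals the expected fraction of bad indices. This proves (3).

**The size of $N$.** For the lower bound in (1), we pack parallel pairs along a hyperplane, oriented towards a point where the unit sphere of the norm bends sharply. For the upper bound, we show that each pair of a twin system occupies a region of space that no other pair can share. Appendix A gives both arguments in full, and treats the case $\epsilon=\delta$. ∎

After rescaling, the construction of [1] is the twin system with $2^{d-1}$ pairs placed at the vertices of a cube. For a numerical comparison, take $d=3072$, $p=2$, $\epsilon=36/255$ and $\delta=2\epsilon$. That construction gives $2^{3071}$ pairs, whereas $N>2^{14600}$ (Appendix A).

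## 4. The price of robustness in other geometries

### 4.1 Twins determine the amount of data

**Theorem 2.** *For any norm and any $X_+,X_-$ with $1\le T=T(X_+,X_-)<\infty$,*

$$\max\left\{\frac12-\frac n{2T},\ \frac1{2e}\min\Big(1,\frac{T-1}{n+1}\Big)\right\}\le\mathcal E_n(X_+,X_-)\le\frac T{n+1}.$$

*If $T=\infty$, then $\mathcal E_n\ge1/2$ for all $n$. For data in $X$ with margin $\delta$ and any finite number of classes, some learner has expected robust error at most $4T(X)/(n+1)$.*

Thus, when $T\ge2$, reaching robust error $\alpha\le1/10$ takes $\Theta(T/\alpha)$ examples. The constants do not depend on the dimension, the norm, the domain or the radii.

*Proof.* The upper bound is (3). The first lower bound and the case $T=\infty$ follow from (2) with uniform weights. For the second lower bound, let $k=\min(T-1,n+1)$. Give weight $1/(n+1)$ to each of $k$ pairs, and the remaining weight to one further pair. Then use (2) and $(1-\frac1{n+1})^n\ge1/e$.

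With several classes, call $(x,y)$ *plausible* if $x\in X$ and $x$ is more than $2\delta$ away from every training point whose label differs from $y$. At an input $z$, predict the smallest label of a plausible example within distance $\epsilon$, or a default label if there is none.

A test example is almost surely plausible. So among $n+1$ examples, each bad $(x_i,y_i)$ has a partner $(x_i',y_i')$ within distance $2\epsilon$, with $y_i'\ne y_i$, that is plausible for the other $n$ examples. Choose a uniformly random set $Y_0$ of labels, and keep the bad indices with $y_i\in Y_0$ and $y_i'\notin Y_0$. On average we keep a quarter of them. For kept $i\neq j$ we have $y_j\ne y_i'$, and so $\|x_j-x_i'\|>2\delta$. The kept pairs thus form a twin system, which shows that at most $4T(X)$ indices are bad. ∎

### 4.2 No norm escapes

For $\|v\|\le\epsilon<\delta$, define the *oval* with foci $\pm v$ by

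$$O(v)=\{w:\ \|w-v\|+\|w+v\|\le2\delta\}.$$

It is a symmetric convex body contained in $\delta B$. Let $V=\inf_{\|v\|=\epsilon}\operatorname{vol}O(v)$.

**Theorem 3.** *Consider any norm and $0<\epsilon<\delta$. Let $X$ be a convex body that contains a translate of $2\delta B$. Then*

$$\frac1{d^2\,8^d}\cdot\frac{\operatorname{vol}X}V\ \le\ T(X)\ \le\ \Big(\frac32\Big)^d\,\frac{\operatorname{vol}X}V.\tag{4}$$

*With $M=\operatorname{vol}X/\operatorname{vol}(\delta B)$ and an absolute constant $c>0$, we also have*

$$c^d\,M\,\eta^{-(d-1)/2}\ \le\ T(X)\ \le\ d\Big(\frac32\Big)^dM\,\eta^{-(d-1)}.\tag{5}$$

*Both lower bounds, multiplied by $\delta/\operatorname{diam}X$, hold for $T_{\rm lin}(X)$. The diameter is measured in the given norm.*

The upper bound in (4) holds because the ovals of a twin system are disjoint. For the lower bound we stack layers of parallel pairs, aligned with the smallest cap of $\delta B$ through $v$. Appendix B contains the full proof.

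Both ends of (5) are attained up to factors $C^d$. Euclidean ovals are ellipsoids with one semi-axis $\delta$ and $d-1$ semi-axes $\sqrt{\delta^2-\epsilon^2}$, so $V=(\eta(2-\eta))^{(d-1)/2}\operatorname{vol}(\delta B)$. For the $L_1$ norm, $O(\epsilon e_d)$ lies in the set where $\sum_{j<d}|w_j|\le\delta\eta$ and $|w_d|\le\delta$, so $V\le d\,\eta^{d-1}\operatorname{vol}(\delta B)$.

For the Euclidean norm and $\delta\le1/4$, we obtain

$$T([0,1]^d)=\Theta(1)^d\,\frac{d^{d/2}}{\delta\,(\delta^2-\epsilon^2)^{(d-1)/2}}.$$

Comparing this with (1) shows how little an accurate linear classifier helps. In the worst case, knowing it in advance saves only a factor $C^d/\delta$.

### 4.3 A sharp threshold in the Euclidean ball

Let $A(k,\kappa)$ be the largest number of unit vectors in $\mathbb R^k$ whose pairwise inner products are all less than $\kappa$. This is the size of an optimal spherical code.

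**Theorem 4.** *Consider the Euclidean norm, $X=B$ and $0\le\epsilon<\delta<1$. Set*

$$\kappa=\frac{1+\epsilon^2-2\delta^2}{1-\epsilon^2}.$$

*Then $A(d-1,\kappa)\le T(X)\le A(d+1,\kappa)$. For $\epsilon>0$, the same bounds hold for $T_{\rm lin}(X)$. In particular:*

1. *If $\epsilon^2<2\delta^2-1$, then $T(X)\le\lceil1/|\kappa|\rceil$, with equality once $d\ge\lceil1/|\kappa|\rceil$.*
2. *If $\epsilon^2=2\delta^2-1$, then $d\le T(X)\le d+2$.*
3. *If $\epsilon^2>2\delta^2-1$, then $e^{(d-1)\kappa^2/2}\le T(X)\le\big(1+\sqrt{2/(1-\kappa)}\big)^{d+1}$.*

The proof, in Appendix C, lifts the midpoints of a twin system to a sphere in $\mathbb R^{d+1}$.

For example, take $\delta=0.8$. By Theorem 2, ordinary error $4/(n+1)$ is achievable in every dimension, with no side information. Robust learning remains dimension-free for $\epsilon<\sqrt{0.28}\approx0.529$. Above that budget it needs exponentially many examples, even if an accurate linear classifier is known.

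## 5. Related work

We begin with **lower bounds for robust generalization**. Schmidt et al. [3] found a gap of order $\sqrt d$, up to a logarithm, for Gaussian data. Bhattacharjee, Jha and Chaudhuri [4] found a gap of order $d$ for separated data with a linear robust classifier. The closest work is that of Prach and Lampert [1], whose setting and three properties we keep. The averaging argument behind (2) appears there and in [2]. Li et al. [5] prove exponential lower bounds for linearly separable data, but on network size. What we add is an upper bound that matches the averaging argument up to absolute constants, and the computation of the resulting quantity.

A second line of work studies **robust PAC learning**. Montasser, Hanneke and Srebro [2] introduced the robust shattering dimension as a lower bound. They later characterized robust learnability, with sample complexity up to logarithmic factors, through orientations of a global one-inclusion graph [6]. Our learner can be viewed as orienting all edges of such a graph towards one label. It is also related to the closure algorithm [7], and the leave-one-out principle is classical [8]. Montasser [9] and Hanneke and Shaeiri [10] recently showed that VC classes are robustly learnable with sample complexity linear in the VC dimension. These results need the *robust* classifier to lie in a VC class, whereas here only the accurate one does. The use of two radii follows the tolerant model of Ashtiani, Pathak and Urner [11].

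Among **nonparametric results**, Khoury and Hadfield-Menell [12] show that nearest neighbors are robust once the sample covers the data at scale $2(\delta-\epsilon)$. For two parallel Euclidean flats and two particular algorithms, they also find the square-root scale that appears in Theorem 1. We show that this scale governs the worst case over all distributions and all learners. Zhang, Peng and Yang [13] give minimax rates under smoothness and density assumptions, relative to the ordinary Bayes risk. We make no such assumptions.

Our tools from **convex geometry** are known. Minimal caps come from the theory of Macbeath regions [14, 15], and our ovals play a similar role to those regions. The exponent $(d-1)/2$ in (5) comes from the approximation theorem of Naszódi, Nazarov and Ryabogin [16].

## 6. Conclusion

When a robust classifier exists but is otherwise unrestricted, the amount of data needed to learn one is the twin number, up to absolute constants. Computing this number gives the optimal form of the No Free Robustness theorem for every $L_p$ norm, a version for arbitrary norms, and a sharp threshold in the Euclidean ball.

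Our explicit formulas leave a factor $C^d$ undetermined. For the ball, Theorem 4 shows that finding the exact exponential rate is the same problem as finding the optimal rate of spherical codes. All our bounds concern worst-case distributions, and we make no claim about computational efficiency.

# Supplementary material

We write $|\cdot|$ for $(d-1)$-dimensional volume. For a symmetric convex body $K$ and a Euclidean unit vector $a$, let $h_K(a)=\max_{w\in K}\langle a,w\rangle$. By Brunn's theorem [17], $|K\cap\{\langle a,\cdot\rangle=t\}|$ is even in $t$ and nonincreasing for $t\ge0$. Together with the volume of an inscribed double cone, this gives

$$\frac2d\,h_K(a)\,|K\cap a^\perp|\ \le\ \operatorname{vol}K\ \le\ 2\,h_K(a)\,|K\cap a^\perp|.\tag{6}$$

We write the pairs of a twin system as $x_i^\pm=z_i\pm v_i$, so that $\|v_i\|\le\epsilon$.

## A. Proof of the estimates in Theorem 1

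The following two lemmas hold for every norm.

**Lemma 5 (One layer).** *Let $\|v\|=\epsilon$, let $H$ be a linear hyperplane with $v\notin H$, and put*

$$G=\{w\in H:\ \|v+w\|\le\delta\}.$$

*Let $Q$ be a compact subset of a translate of $H$. Then there is a twin system $(z_i+v,z_i-v)$ with all $z_i\in Q$, labeled correctly by a linear classifier, of size at least*

$$\frac{|Q|}{2^{d-1}\,|G\cup-G|}.$$

*If $|G|=0<|Q|$, there are such systems of every finite size.*

*Proof.* For $z,z'\in Q$, we have $\|(z+v)-(z'-v)\|>2\delta$ exactly when $z-z'\notin2G$. Choose points of $Q$ one at a time, and after choosing $z_i$ delete $z_i+2(G\cup-G)$. Each step deletes volume at most $2^{d-1}|G\cup-G|$, which gives the count. The hyperplane containing $Q$ separates the points $z_i+v$ from the points $z_i-v$. ∎

**Lemma 6 (Ovals).** *Let $\epsilon<\delta$.*

*(a) The ovals $z_i+O(v_i)$ of a twin system are pairwise disjoint.*

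*(b) If $\|v\|\le\epsilon$ and $rB\subseteq O(v)$, then $\operatorname{vol}O(v)\ge\delta\,r^{d-1}\operatorname{vol}(B)/d$. The inclusion always holds for $r=\delta\eta$.*

*Proof.* (a) Suppose $w$ lies in ovals $i\ne j$. Its four distances to $x_i^\pm$ and $x_j^\pm$ sum to at most $4\delta$. By the triangle inequality, they sum to at least $\|x_i^+-x_j^-\|+\|x_j^+-x_i^-\|>4\delta$, a contradiction.

(b) Write $v=\|v\|u$ with $\|u\|=1$. Then $\delta u\in O(v)$. Let $a$ be an outer unit normal of $B$ at $u$. We have $h_{O(v)}(a)\ge\delta h_B(a)$ and $|O(v)\cap a^\perp|\ge r^{d-1}|B\cap a^\perp|$. Apply the left inequality of (6) to $O(v)$, and the right one to $B$. The last claim is the triangle inequality. ∎

From now on the norm is $L_p$.

**The upper bound in (1).** We first show that $sB\subseteq O(v)$ whenever $\|v\|\le\epsilon$. We use Clarkson's inequality and the 2-uniform smoothness of $L_p$ [18]:

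$$\begin{aligned}\|v+w\|^p+\|v-w\|^p&\le2\|v\|^p+2\|w\|^p&&(1\le p\le2),\\ \|v+w\|^2+\|v-w\|^2&\le2\|v\|^2+2(p-1)\|w\|^2&&(2\le p<\infty).\end{aligned}$$

For $p<2$ and $\|w\|\le\delta\eta^{1/p}$, the first inequality bounds the mean of $\|v+w\|$ and $\|v-w\|$ by $\delta((1-\eta)^p+\eta)^{1/p}\le\delta$. For $2\le p<\infty$ and $\|w\|\le\delta\sqrt{\eta/(p-1)}$, the second bounds it by $\delta((1-\eta)^2+\eta)^{1/2}\le\delta$. The remaining case, $s=\delta\eta$, is covered by Lemma 6(b). Hence every oval has volume at least $\delta s^{d-1}\operatorname{vol}(B)/d$.

Now take a twin system in $[0,1]^d$ that is labeled by a hyperplane $\langle a,x\rangle=b$, with $\|a\|_2=1$. Put $h=h_B(a)$. The segment joining each pair meets the hyperplane, so $|\langle a,z_i\rangle-b|\le\epsilon h$. Since $O(v_i)\subseteq\delta B$, all the ovals lie in a slab of thickness $4\delta h$. They also lie in the ball of radius $\rho=\frac32d^{1/p}$ around the center of the cube. By Brunn's theorem and (6), this ball meets the slab in volume at most

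$$4\delta h\,\rho^{d-1}|B\cap a^\perp|\le2d\,\delta\,\rho^{d-1}\operatorname{vol}B.$$

The ovals are disjoint, so $N\le2d^2(\rho/s)^{d-1}$. Since $2d^2\le8^{d-1}$, the upper bound follows.

**The lower bound in (1).** We apply Lemma 5. In both cases below, we show that

$$\|w\|_1\le R:=5\,d^{1-1/p}s\qquad\text{for all }w\in G.\tag{7}$$

Recall that the $L_1$ ball of radius $R$ in $\mathbb R^{d-1}$ has volume $(2R)^{d-1}/(d-1)!$.

*Case $p<2$.* Take $v=\epsilon e_d$, $H=e_d^\perp$ and $Q=[0,1]^{d-1}\times\{\frac12\}$. Then $Q\pm v\subseteq[0,1]^d$. For $w\in G$ we have $\|w\|_p^p\le\delta^p-\epsilon^p\le p\eta\delta^p$. So $\|w\|_p\le2s$, and Hölder's inequality gives (7). Lemma 5 yields $N\ge(d-1)!/(4R)^{d-1}$.

*Case $p\ge2$.* Let $\mathbf 1$ be the all-ones vector. Take

$$v=\epsilon d^{-1/p}\mathbf 1,\qquad H=\mathbf 1^\perp,\qquad Q=[\tfrac14,\tfrac34]^d\cap\{\langle\mathbf 1,\cdot\rangle=d/2\}.$$

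Again $Q\pm v\subseteq[0,1]^d$. The right inequality of (6), applied to the smaller cube, gives $|Q|\ge2^{-(d-1)}/\sqrt d$.

Fix $w\in G$. Let $\sigma$ be the vector of signs of $w$, with its mean subtracted from each coordinate. Then

$$\langle\sigma,\mathbf 1\rangle=0,\qquad\|\sigma\|_\infty\le2,\qquad\|\sigma\|_2^2\le d,\qquad\langle\sigma,w\rangle=\|w\|_1.$$

Let $q\in[1,2]$ be the exponent conjugate to $p$, so that $q-1=1/(p-1)$. Taylor's theorem gives $(1+t)^q\le1+qt+q(q-1)t^2$ for $|t|\le\frac12$. For $0<\tau\le\frac14$, summing over coordinates gives

$$\|\mathbf 1+\tau\sigma\|_q\le d^{1/q}\big(1+q(q-1)\tau^2\big)^{1/q}\le d^{1/q}\Big(1+\frac{\tau^2}{p-1}\Big).$$

By Hölder's inequality,

$$\epsilon d^{1/q}+\tau\|w\|_1=\langle\mathbf 1+\tau\sigma,\ v+w\rangle\le\delta d^{1/q}\Big(1+\frac{\tau^2}{p-1}\Big).$$

Therefore

$$\|w\|_1\le\delta d^{1/q}\Big(\frac\eta\tau+\frac\tau{p-1}\Big).\tag{8}$$

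Choosing $\tau=\min\{\frac14,\sqrt{\eta(p-1)}\}$ proves (7).

Deleting the last coordinate maps $H$ onto $\mathbb R^{d-1}$. It divides volumes by $\sqrt d$ and does not increase $L_1$ norms. Hence $|G\cup-G|\le\sqrt d\,(2R)^{d-1}/(d-1)!$, and Lemma 5 yields $N\ge(d-1)!/(d\,(8R)^{d-1})$.

In both cases, the inequalities $(d-1)!\ge(d/e)^{d-1}$ and $d\le2^{d-1}$ now give

$$N\ge\Big(\frac d{16eR}\Big)^{d-1}=\Big(\frac{d^{1/p}}{80e\,s}\Big)^{d-1}.$$

Since $80e<220$, this proves (1).

**The case $\epsilon=\delta$.** With the same choices of $v$ and $H$, we have $G=\{0\}$. This is immediate for $p<2$. For $p\ge2$, let $\tau\to0$ in (8). Lemma 5 then gives linearly labeled twin systems of every size. ∎

**The numerical example.** For $p=2$ and $\epsilon\le\frac12$, we may also use $v$, $H$ and $Q$ from the first case. Then $G$ is a Euclidean ball of radius $\sqrt{\delta^2-\epsilon^2}$. The Euclidean unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so

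$$N\ge\left(\frac{d-1}{8\pi e\,(\delta^2-\epsilon^2)}\right)^{(d-1)/2}.$$

For the values in Section 3, this exceeds $27^{3071}>2^{14600}$.

## B. Proof of Theorem 3

We use four known facts. Below, $C$ and $C'$ are absolute constants, and $K^\circ$ is the polar body of $K$.

- **Minimal caps** [14, 15]. Let $v$ be an interior point of a convex body $K$. Suppose the unit vector $a$ minimizes $\operatorname{vol}\{w\in K:\langle a,w-v\rangle\ge0\}$. Then $v$ is the centroid of $K\cap(v+a^\perp)$. This is the first-order condition for rotating the hyperplane about $v$.
- **Milman–Pajor** [19]. If a convex body $G\subset\mathbb R^k$ has centroid $0$, then $G\cap-G$ has at least $2^{-k}$ times the volume of $G$.
- **Naszódi–Nazarov–Ryabogin** [16]. Let $K\subset\mathbb R^d$ be a convex body with centroid $0$, and let $0<t<\frac12$. Then some polytope $\Pi$ with at most $C^dt^{-(d-1)/2}$ vertices satisfies $(1-t)K\subseteq\Pi\subseteq K$.
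- **Blaschke–Santaló and Bourgain–Milman** [20]. Any two symmetric convex bodies $K,L\subset\mathbb R^d$ satisfy $\operatorname{vol}K\operatorname{vol}K^\circ\le C^d\operatorname{vol}L\operatorname{vol}L^\circ$.

After a translation, we may assume $2\delta B\subseteq X$.

**The upper bounds.** For fixed $w$, the function $v\mapsto\|w-v\|+\|w+v\|$ is convex and even. So $O(v)$ can only shrink as $v$ is scaled up, and $\operatorname{vol}O(v)\ge V$ for all $\|v\|\le\epsilon$. The ovals of a twin system are disjoint and lie in $X+\delta B\subseteq\frac32X$. This proves the upper bound in (4). Lemma 6(b) gives $V\ge\eta^{d-1}\operatorname{vol}(\delta B)/d$, and hence the upper bound in (5).

**Choosing the layers.** Fix any $v$ with $\|v\|=\epsilon$, and let $K=\delta B$. Let $a$ be the normal of a minimal cap of $K$ through $v$, which exists by compactness. Put $H=a^\perp$ and $h=h_B(a)$. We claim that

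$$\langle a,v\rangle\ge\epsilon h/d.\tag{9}$$

A hyperplane that supports $\epsilon B$ at $v$ cuts from $K$ a cap of volume at most $\frac\eta2\operatorname{vol}K$, because parallel sections do not grow away from the center. The minimal cap is no larger. So $\langle a,v\rangle>0$, and the part of $K$ where $0\le\langle a,w\rangle\le\langle a,v\rangle$ has volume at least $\frac\epsilon{2\delta}\operatorname{vol}K$. That volume is also at most $\langle a,v\rangle\,|K\cap H|$. By (6), $\operatorname{vol}K\ge\frac2d\,\delta h\,|K\cap H|$. These three estimates give (9).

Define $G$ as in Lemma 5. By the fact on minimal caps, its centroid is $0$. The oval $O(v)$ contains $G\cap-G$, so Milman–Pajor gives $|O(v)\cap H|\ge2^{-(d-1)}|G|$. By the triangle inequality, $O(v)$ also contains $v+(\delta-\epsilon)B$. With (9), this gives

$$h_{O(v)}(a)\ge\epsilon h/d+(\delta-\epsilon)h\ge\delta h/d.$$

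Applying (6) to $O(v)$, we obtain

$$\operatorname{vol}O(v)\ge\frac{4\delta h\,|G|}{d^2\,2^d}.\tag{10}$$

**The lower bound in (4).** Slice $\frac12X$ into the layers

$$Q_k=\tfrac12X\cap\{\langle a,\cdot\rangle=t+4\delta hk\},\qquad k\in\mathbb Z.$$

By averaging over $t\in[0,4\delta h]$, we can choose $t$ so that $\sum_k|Q_k|\ge2^{-d}\operatorname{vol}(X)/(4\delta h)$. Apply Lemma 5 in each layer. All resulting points lie in $\frac12X+\delta B\subseteq X$.

Midpoints $z,z'$ from different layers satisfy $\|z-z'\|\ge4\delta$. Hence $\|(z+v)-(z'-v)\|\ge4\delta-2\epsilon>2\delta$, so the layers together form one twin system. By (10), its size is at least

$$\frac{2^{-d}\operatorname{vol}X}{4\delta h\cdot2^d|G|}\ \ge\ \frac{\operatorname{vol}X}{d^2\,8^d\operatorname{vol}O(v)}.$$

Since $v$ was arbitrary, (4) follows.

At most $1+\operatorname{diam}(X)/(8\delta)\le\operatorname{diam}(X)/\delta$ layers are nonempty. Each single layer is labeled by a linear classifier. Keeping only the layer with the most pairs gives the claim about $T_{\rm lin}(X)$.

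**The lower bound in (5).** It suffices to find one small oval. Apply the approximation theorem to $B$ with $t=\eta/2$, and rescale the vertices to have norm one. We obtain $u_1,\dots,u_m$, with $m\le C^d(2/\eta)^{(d-1)/2}$, such that

$$\max_i\langle\ell,u_i\rangle\ge(1-\eta/2)^2\ge1-\eta\qquad\text{for all }\ell\in B^\circ\setminus(1-\eta/2)B^\circ.$$

This shell has volume at least $\frac\eta2\operatorname{vol}B^\circ$. So for some $u=u_i$, the cap $D=\{\ell\in B^\circ:\langle\ell,u\rangle\ge1-\eta\}$ satisfies

$$\operatorname{vol}D\ge\frac{\eta}{2m}\operatorname{vol}B^\circ.$$

Put $v=\epsilon u$. For $w\in O(v)$ and $\ell,\ell'\in D$,

$$2\delta\ge\langle\ell,v+w\rangle+\langle\ell',v-w\rangle\ge2\delta(1-\eta)^2+\langle\ell-\ell',w\rangle.$$

Thus $\langle\ell-\ell',w\rangle\le4\delta\eta$, which means that $4\delta\eta\,O(v)^\circ$ contains the translate $D-\ell'$. Comparing the volume products of $O(v)$ and $B$, we get

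$$\operatorname{vol}O(v)\le C^d\operatorname{vol}B\,\operatorname{vol}B^\circ\,\frac{(4\delta\eta)^d}{\operatorname{vol}D}\le2m\,(4C)^d\,\eta^{d-1}\operatorname{vol}(\delta B).$$

Hence $V\le(C')^d\,\eta^{(d-1)/2}\operatorname{vol}(\delta B)$. Inserting this into (4), and into its version for $T_{\rm lin}$, completes the proof. ∎

## C. Proof of Theorem 4

Note that $-1<\kappa<1$.

**From codes to twins.** Let $u_1,\dots,u_m$ be unit vectors in $\mathbb R^{d-1}$ with pairwise inner products less than $\kappa$. Put $x_i^\pm=(\sqrt{1-\epsilon^2}\,u_i,\ \pm\epsilon)\in B$. The two points of a pair are $2\epsilon$ apart. For $i\ne j$,

$$\|x_i^+-x_j^-\|^2>2(1-\epsilon^2)(1-\kappa)+4\epsilon^2=4\delta^2.$$

So these pairs form a twin system. If $\epsilon>0$, the sign of the last coordinate labels it correctly.

**From twins to codes.** Take any twin system in $B$. Let $r_i=\|v_i\|\le\epsilon$ and $\rho_i=\sqrt{1-r_i^2}$. The parallelogram law gives $\|z_i\|^2+r_i^2\le1$. We can therefore define unit vectors

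$$u_i=\frac1{\rho_i}\Big(z_i,\ \sqrt{\rho_i^2-\|z_i\|^2}\Big)\in\mathbb R^{d+1}.$$

For $i\ne j$, both vectors $(z_i-z_j)\pm(v_i+v_j)$ have norm greater than $2\delta$. By the parallelogram law again,

$$\|\rho_iu_i-\rho_ju_j\|^2\ge\|z_i-z_j\|^2>4\delta^2-(r_i+r_j)^2.$$

Expanding, with $t=r_ir_j\le\epsilon^2$, gives

$$\langle u_i,u_j\rangle<\frac{1-2\delta^2+t}{\rho_i\rho_j}.$$

We have $1-\epsilon^2\le\rho_i\rho_j\le1-t$. If the numerator is nonnegative, the first of these inequalities shows that the fraction is at most $\kappa$. If it is negative, the second shows that the fraction is at most

$$\frac{1-2\delta^2+t}{1-t}=\frac{2(1-\delta^2)}{1-t}-1\le\frac{2(1-\delta^2)}{1-\epsilon^2}-1=\kappa.$$

Hence $T(X)\le A(d+1,\kappa)$.

**The three regimes.** These follow from classical estimates for spherical codes [21].

Let $\kappa<0$. A code of size $m\ge2$ satisfies $0\le\|\sum_iu_i\|^2<m+m(m-1)\kappa$, so $m\le\lceil1/|\kappa|\rceil$. The regular simplex with $m=\lceil1/|\kappa|\rceil$ vertices lies in $\mathbb R^{m-1}$ and has inner products $-1/(m-1)<\kappa$. So it attains this bound.

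Let $\kappa=0$. The largest number of vectors in $\mathbb R^k$ with pairwise negative inner products is $k+1$, so $A(k,0)=k+1$.

Let $\kappa>0$. The caps $\{\langle\cdot,u_i\rangle\ge\kappa\}$ of a maximal code cover the unit sphere of $\mathbb R^k$. Each has normalized measure at most $e^{-k\kappa^2/2}$ [17, Lemma 2.2], so $A(k,\kappa)\ge e^{k\kappa^2/2}$. Finally, the balls of radius $r=\sqrt{(1-\kappa)/2}$ around the code points are disjoint and lie in the ball of radius $1+r$. Hence $A(k,\kappa)\le(1+1/r)^k$. ∎
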